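# Learning Latent $k$-polytopes from short documents: algorithms and near-matching Statistical Query lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharyya and Kannan showed that $O^*(dk/m)$ documents of $m$ words, $\log k\lesssim m\le d$, determine the $k$ topics of a topic model on $d$ words to constant $L_1$ error. Their theorem allows any prior, provided that the topics are separated and each is nearly pure in an $\Omega(1/k)$ fraction of documents. Their learner takes exponential time. We study the computational cost of this problem and find that document length governs it. For constant separation and $d\le\mathrm{poly}(k)$, we give a learner that runs in time $k^{O(1+\log k/\log(m/\log k))}$, which is polynomial whenever $m\ge k^{\Omega(1)}$. For $d\ge k-2$ we prove a Statistical Query (SQ) lower bound of the same form, even when each topic has exactly pure documents. For $d$ of order $k$ we also find the exponent. At $m=Ck^{1/q}$, with $q\ge3$ a fixed integer, $O^*(k^q)$ documents suffice in polynomial time, and SQ learners need $\Omega^*(k^q)$. If documents are shorter by a polylogarithmic factor, SQ learners need $\Omega^*(k^{q+1-2/q})$.

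## 1. Introduction

Bhattacharyya & Kannan (2020a) proved that Ad-mixtures can be learned from an amount of data nearly linear in the number of parameters. They treat the components as the vertices of a **Latent $k$-polytope (LKP)**. No Dirichlet prior, anchor words or linear independence are needed. It is enough that each vertex is far from the convex hull of the others and has some latent points near it. For topic models, $O(\log k)$ words per document suffice.

Their learner enumerates collections of large subsets of the data. We ask whether an efficient learner exists under the same kind of assumptions. There is reason to hope so: for well-separated spherical Gaussian mixtures, quasi-polynomial algorithms were eventually replaced by polynomial ones (Liu & Li, 2022).

For Ad-mixtures, the answer depends on document length. Documents that mix several topics can cancel all low-order evidence for another topic, even though each of them is an ordinary iid sample from a point of the polytope.

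**Contributions** Below, the separation and accuracy are fixed, each topic is nearly pure in an $\Omega(1/k)$ fraction of documents, and $m\ge C\ln k$. A star hides polylogarithmic factors.

**An efficient learner for every prior:** For each fixed integer $q\ge1$, if $m\ge Ck^{1/q}$, we learn all topics in polynomial time from $O^*(k(1+d/m)^q)$ documents. Letting $q$ grow gives quasi-polynomial time down to $m=C\ln k$ (Theorem 5.1).

**A super-polynomial gap:** For $d\ge k-2$ and $m\le k^{1/40}$, SQ learners need $k^{\Omega(\ln k/\ln(m/\ln k))}$ samples, even with exactly pure documents (Theorem 6.1). At $m=C\ln k$ this is $k^{\Omega(\ln k)}$, although $O^*(dk)$ documents suffice statistically. When $d\le \mathrm{poly}(k)$, it matches our learner up to a constant in the exponent.

**Sharp exponents and phase transitions:** For $k-2\le d=O(k)$, both bounds equal $k^{(1+o(1))\ln k/\ln m}$ in the range $(\ln k)^{\omega(1)}\le m\le k^{o(1)}$. At $m=Ck^{1/q}$, $q\ge3$, they agree up to polylogarithmic factors. Just below each of these lengths, the lower bound jumps by a power of $k$ (Theorem 6.2, Corollary 7.1).

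## 2. Related work

Polynomial-time topic learners are known under anchor words (Arora et al., 2012), and under a Dirichlet prior with well-conditioned topics (Anandkumar et al., 2012). Do et al. (2025) obtain identifiability and statistical rates for Dirichlet priors without linear independence. Algorithms for arbitrary mixtures of discrete distributions (Rabani et al., 2014; Li et al., 2015; Fan & Li, 2023) use $\Omega(k)$ words per document and exponentially many documents.

The efficient algorithms for **LKP** are spectral (Bhattacharyya & Kannan, 2020b; Bakshi et al., 2021; Bhattacharyya et al., 2023). The last of these is closest to our setting, as it needs only separation from the convex hull. It works in Euclidean norm and needs the noise in every direction to be smaller than the diameter by a factor of order $k$. For topics with entries $O(1/d)$, this requires $m\gtrsim k^2$.

Our learner uses sum-of-squares certificates of bounded moments. These give a similar tradeoff for clustering (Hopkins & Li, 2018; Kothari et al., 2018), and Chen et al. (2020) applied them to multinomial batches. Reconstructing each point as an average of many others appears in Steinhardt et al. (2018). Our final pruning rule is that of Bhattacharyya et al. (2023), which we analyze in $L_1$ under a Hausdorff hypothesis.

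Deriving SQ bounds from matched moments is a standard method (Diakonikolas et al., 2017; Feldman et al., 2018). It gives the analogous tradeoff for list-decoding a Gaussian mean (Diakonikolas et al., 2018). Our Lemma 6.3 is in the style of Brennan et al. (2021) and Diakonikolas et al. (2023), and the use of Chebyshev polynomials recalls Wu & Yang (2019). The new difficulty here is that there are no outliers. Moments must be matched by a prior on a polytope with only $k$ vertices, all of them separated and frequent.

## 3. Preliminaries

### 3.1. The model

We write $\|\cdot\|$ for the entrywise $L_1$ norm, $\mathrm{Dist}$ for $L_1$ distance, and $CH$ for convex hull. The letter $C$ denotes a sufficiently large constant, which is absolute unless it has subscripts. Throughout, $d,k\ge2$ and

$$0<\varepsilon\le \tfrac14,\qquad \eta=\varepsilon^2/500,\qquad \delta=2\eta .$$

**Definition 3.1 (Topic model)** The topics $M_1,\dots,M_k$ are probability vectors on $[d]$, and $K=CH(M_1,\dots,M_k)$. To generate a document, draw a probability vector $W\in\mathbb R^k$ from an unknown prior, and then draw $m$ iid words from $P=\sum_\ell W_\ell M_\ell$. The vector of relative word frequencies is denoted $A$.

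**Definition 3.2 (Regular model)** The model is *$(\varepsilon,\gamma)$-regular* if for every $\ell$,

$$\mathrm{Dist}\big(M_\ell,\;CH(M_{\ell'}:\ell'\ne\ell)\big)\ge2\varepsilon, \tag{1}$$

$$\Pr(W_\ell\ge1-\eta)\ge2\gamma. \tag{2}$$

It *has pure documents* if moreover $\Pr(W_\ell=1)\ge2\gamma$ for every $\ell$.

These are the Well Separated and Vertex Proximate assumptions of Bhattacharyya & Kannan (2020a), with two changes. Our distances are absolute rather than relative to the diameter, and we have $500$ in place of their $12$. For fixed $\varepsilon$ and $m\ge C_\varepsilon\ln(1/\gamma)$, their Theorem 4.1 learns regular models from $O^*((1+d/m)/\gamma)$ documents.

### 3.2. Learners and their complexity

A learner knows $\varepsilon$ and $\gamma$. It *succeeds* if it returns $k$ vectors which, in some order, are within $\varepsilon$ of $M_1,\dots,M_k$.

**Definition 3.3 (SQ sample complexity)** A query is a function $\phi:[d]^m\to[0,1]$. If $a$ is its mean on a random document, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$. This models access to $n$ documents (Feldman et al., 2017).

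The *SQ sample complexity* of a class is the least $n$ for which some learner makes at most $k^{\ln^2k}$ adaptive queries to $\mathrm{VSTAT}(n)$ and succeeds with probability $0.99$, for every model in the class and every valid oracle.

## 4. Learning LKP using certified subset averages

**Notations:** Call $\lambda\in\mathbb R^n$ *spread* if $0\le\lambda_j\le1/(\gamma n)$ and $\sum_j\lambda_j=1$. Given data $A_1,\dots,A_n$, let

$$S=\Big\{\sum_j\lambda_jA_j:\ \lambda\text{ spread}\Big\}.$$

This is the Subset Smoothed Data Polytope of Bhattacharyya & Kannan (2020a).

A *pseudo-expectation* of degree $2q$ is a linear functional $\tilde{\mathbb E}$ on functions of $f\in\{\pm1\}^d$ of degree at most $2q$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le q$. For $y_1,\dots,y_n\in\mathbb R^d$, put

$$G_q(y_1,\dots,y_n)=\max_{\tilde{\mathbb E}}\ \frac1n\sum_j\tilde{\mathbb E}\langle f,y_j\rangle^{2q}.$$

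### 4.1. The idea of the learner

The polytope $S$ is close to $K$, but it is the hull of exponentially many points. We reduce it to the hull of $n$ points.

1. Choose $z_j\in S$ and $c_j$ with $\|c_j\|\le2\delta$, for $j\in[n]$, so that the residuals $r_j=A_j-z_j-c_j$ minimize $G_q$ to within an additive $\gamma\delta^{2q}/2$.
2. Prune $\{z_1,\dots,z_n\}$ using Lemma 4.3.

A small value of $G_q$ certifies that the residuals nearly cancel on *every* set of $\gamma n$ indices. In particular they nearly cancel on the unknown set of indices whose latent points lie near a given vertex. The $z_j$ in that set must then average to nearly that vertex.

### 4.2. Guarantee of the learner

The following theorem is deterministic and applies to any **LKP**.

**Theorem 4.1** *Let $K=CH(M_1,\dots,M_k)$ have diameter at most $2$ and satisfy (1). Let $A_j=P_j+\xi_j$ with $P_j\in K$. Suppose that*

*(i) for each $\ell$, the set $I_\ell=\{j:\|P_j-M_\ell\|\le\delta\}$ has at least $\gamma n$ elements;*

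*(ii) $G_q(\xi_1,\dots,\xi_n)\le\gamma\delta^{2q}/2$.*

*Then the learner succeeds, in time polynomial in $d^q$ and the input length.*

We first prove two lemmas.

**Lemma 4.2** *$G_q$ is convex. For every spread $\lambda$, we have $\|\sum_j\lambda_jy_j\|^{2q}\le G_q(y)/\gamma$.*

**Proof:** The second derivative of $y\mapsto\tilde{\mathbb E}\langle f,y\rangle^{2q}$ in direction $h$ is

$$2q(2q-1)\,\tilde{\mathbb E}\big(\langle f,y\rangle^{q-1}\langle f,h\rangle\big)^2\ge0 .$$

So $G_q$ is a maximum of convex functions. Evaluation at a fixed sign vector $f$ is a pseudo-expectation. Jensen's inequality therefore gives

$$\Big\langle f,\sum_j\lambda_jy_j\Big\rangle^{2q}\le\sum_j\lambda_j\langle f,y_j\rangle^{2q}\le G_q(y)/\gamma.$$

Now maximize over $f$. ∎

**Lemma 4.3 (Pruning)** *Let $K$ be as in Theorem 4.1, and let $\alpha=\varepsilon^2/50$. Suppose that every point of a finite set $Z$ is within $\alpha$ of $K$, and every vertex of $K$ is within $\alpha$ of $CH(Z)$. Then in polynomial time we can select exactly $k$ points of $Z$, one within $\varepsilon$ of each vertex.*

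**Proof:** Put $b=\alpha/\varepsilon=\varepsilon/50$ and $F(z)=\{z'\in Z:\|z'-z\|>11b\}$. Call $z\in Z$ *exposed* if $F(z)$ is empty or $\mathrm{Dist}(z,CH(F(z)))>5\alpha$. A linear program tests this.

Fix a vertex $v$. By (1) there is $f\in[-1,1]^d$ with $\langle f,v-v'\rangle\ge2\varepsilon$ for all other vertices $v'$. Since the diameter is at most $2$, we get $\langle f,v-y\rangle\ge\varepsilon\|v-y\|$ for $y\in K$. Hence

$$\langle f,v-z\rangle\ge\varepsilon\|v-z\|-2\alpha\qquad(z\in Z). \tag{3}$$

Take a convex combination $\sum_z\lambda_zz$ within $\alpha$ of $v$. Then $\sum_z\lambda_z\langle f,v-z\rangle\le\alpha$, and (3) gives

$$\sum_z\lambda_z\|v-z\|\le3b. \tag{4}$$

*Each vertex is near an exposed point.* Some $z\in Z$ has $\langle f,v-z\rangle\le\alpha$, and then $\|v-z\|\le3b$ by (3). Each $z'\in F(z)$ has $\|v-z'\|>8b$, so $\langle f,v-z'\rangle>6\alpha$. Thus $\langle f,z-z'\rangle>5\alpha$, and $z$ is exposed.

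*Each exposed point $z$ is within $17b$ of a vertex.* Choose $g\in[-1,1]^d$ with $\langle g,z-z'\rangle>5\alpha$ for all $z'\in F(z)$. Let $\mu$ be the maximum of $\langle g,\cdot\rangle$ on $Z$, and let the vertex $v$ maximize it on $K$. Then $\langle g,v\rangle\ge\mu-\alpha$. By (4) for this $v$, at least half the weight of $\lambda$ lies within $6b$ of $v$. If $\|v-z\|>17b$, all those points belong to $F(z)$. This gives $\langle g,v\rangle\le\alpha+\mu-5\alpha/2$, a contradiction.

Exposed points near the same vertex are at most $34b<\varepsilon$ apart. Those near different vertices are at least $2\varepsilon-34b>\varepsilon$ apart. Return any maximal set of exposed points with pairwise distances above $\varepsilon$. ∎

**Proof (of Theorem 4.1):**

**Step 1: The program has a good solution.** By (ii) and Lemma 4.2, every spread average of the $\xi_j$ has norm at most $\delta$. So each point of $S$ is within $\delta$ of $K$. Averaging over $I_\ell$ shows that each vertex, and hence each point of $K$, is within $2\delta$ of $S$. We may thus write $P_j=z_j+c_j$, which gives a feasible solution with residuals $\xi_j$.

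**Step 2: A good solution can be found.** The feasible region is described by polynomially many linear constraints. The objective is convex, and a semidefinite program of size $d^{O(q)}$ evaluates it. So the ellipsoid method (Grötschel et al., 1988) finds a solution with $G_q(r)\le\gamma\delta^{2q}$.

**Step 3: From the solution to the vertices.** For this solution,

$$z_j-M_\ell=(P_j-M_\ell)+\xi_j-c_j-r_j.$$

Average over $I_\ell$ and apply Lemma 4.2 to $\xi$ and $r$. The result has norm at most $\delta+\delta+2\delta+\delta=\varepsilon^2/50$. Also each $z_j\in S$ is within $\delta$ of $K$. Lemma 4.3 now applies. ∎

## 5. Ad-Mixtures: Upper bound

**Theorem 5.1 (Upper bound)** *Let $q\ge1$ and $n\ge3$ be integers with*

$$m\ge\frac{Cq\,\gamma^{-1/q}}{\varepsilon^4},\qquad n\ge\frac{\ln(d/\gamma)}{\gamma}\left(\frac{C(1+d/m)\ln n}{\varepsilon^4}\right)^q. \tag{5}$$

*Given $n$ documents from any $(\varepsilon,\gamma)$-regular model, the learner succeeds with probability at least $0.99$, in time $\mathrm{poly}(n,m,d^q)$.*

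**Proof:** If $W_\ell\ge1-\eta$, then $\|P-M_\ell\|\le\delta$. Condition (2) also forces $k\le1/(2\gamma)$. By the Chernoff bound, hypothesis (i) of Theorem 4.1 fails with probability at most $ke^{-\gamma n/4}\le0.001$. Hypothesis (ii) is the next lemma. ∎

**Lemma 5.2 (Certified perturbations)** *Under (5), and for any prior, the vectors $\xi_j=A_j-P_j$ satisfy $G_q(\xi)\le\gamma\delta^{2q}/2$ with probability at least $0.998$.*

**Proof:** We use two published facts.

- For every positive semidefinite $\Sigma$, there is a diagonal $D'\succeq\Sigma$ with $\mathrm{tr}\,D'\le\frac\pi2\max_FF^T\Sigma F$, where $F$ ranges over sign vectors. This is the dual form of the theorem of Nesterov (1998).
- Let $X_j$ be independent positive semidefinite $N\times N$ matrices of spectral norm at most $R$, with $\sum_j\mathbb EX_j\preceq nI$. Then $\sum_jX_j\preceq6nI$ except with probability at most $N2^{-6n/R}$ (Tropp, 2012).

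Put $\tau=\gamma\delta^{2q}/40$. Given $P$, the perturbation $\xi$ of one document is the average of $m$ independent centered vectors, each of norm at most $2$. In the expansion of $\mathbb E\xi^{\otimes2q}$, a term vanishes if some index occurs exactly once. At most $\binom mqq^{2q}\le(emq)^q$ terms remain. By (5),

$$\|\mathbb E\,\xi^{\otimes2q}\|\le(4eq/m)^q\le\tau .$$

Let $Y_j=\xi_j^{\otimes q}\in\mathbb R^{d^q}$ and $\Sigma=\mathbb EY_jY_j^T$. The last display shows that $F^T\Sigma F\le\tau$ for all sign vectors $F$. Take $D'$ from the first fact, and set $D=D'+\tau d^{-q}I$. Then $\mathrm{tr}\,D\le3\tau$.

We have $\mathbb E\|\xi\|_2\le m^{-1/2}$ given $P$, and changing one word moves $\xi$ by at most $\sqrt2/m$ in Euclidean norm. McDiarmid's inequality gives $\Pr(\sqrt m\|\xi\|_2>1+t)\le e^{-t^2}$. So, with $L=4\ln(1000n)$, all $j$ satisfy $\|\xi_j\|_2^2\le L/m$ with probability at least $0.999$.

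Apply the second fact to

$$X_j=D^{-1/2}Y_jY_j^TD^{-1/2}\;\mathbf 1\{\|\xi_j\|_2^2\le L/m\},\qquad R=(dL/m)^q/\tau .$$

By (5), $n\ge R\ln(1000d^q)$. Hence $\frac1n\sum_jY_jY_j^T\preceq6D$ with probability at least $0.998$.

For every pseudo-expectation, the matrix $X=\tilde{\mathbb E}[f^{\otimes q}(f^{\otimes q})^T]$ is positive semidefinite with unit diagonal. Therefore

$$\frac1n\sum_j\tilde{\mathbb E}\langle f,\xi_j\rangle^{2q}\le6\,\mathrm{tr}(XD)=6\,\mathrm{tr}\,D\le18\tau\le\gamma\delta^{2q}/2. \qquad∎$$

## 6. Lower bounds

In this section $\varepsilon$ is fixed, $k$ is even and sufficiently large, $d\ge k-2$, $\gamma=1/(8k)$ and $m\ge3\ln k$.

**Theorem 6.1 (Lower bound with pure documents)** *If $m\le k^{1/40}$, the SQ sample complexity of $(\varepsilon,\gamma)$-regular models with pure documents is at least*

$$k^{\ln k/(50\ln(m/\ln k))}.$$

**Theorem 6.2 (Sharp lower bound)** *Let $q\ge2$ be an integer. Suppose that $(C\varepsilon^{-4}m\ln^{27}k)^{q-1}\le k$ and $32m^2\ln^3k\le k$. Then the SQ sample complexity of $(\varepsilon,\gamma)$-regular models is at least*

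$$N_q=\frac{k^2}{60}\left(\frac{k}{16m^2\ln^3k}\right)^q .$$

### 6.1. The hard polytopes

We may assume that $d=k-2$, since any further words can be left unused. Regard the words as the literals of $d/2$ Boolean variables. An assignment gives a vector $s\in\{\pm1\}^d$ with opposite signs on the two literals of each variable.

Let $u$ be the uniform distribution on $[d]$, let $\mathbf 1_w$ be the point mass at word $w$, and let $\bar s=s/d$. The polytope $K_s$ has the $k$ vertices

$$h_w=\tfrac12(u+\mathbf 1_w)\quad(w\in[d]),\qquad v_\pm=u\pm\bar s .$$

The topic $h_w$ gives the word $w$ mass at least $1/2$, and every other topic gives it at most $2/d$. The topic $v_\pm$ gives the set $\{s=\mp1\}$ no mass, and every other topic gives it at least $1/4$. So each vertex is at distance at least $1/2$ from the hull of the others, and (1) holds.

The polytope $H=CH(h_w:w\in[d])$ contains $u$ and does not depend on $s$. Although $v_\pm$ are far from $H$, the direction $\bar s$ is a *signed* average of the directions $y_w=h_w-u$. For uniform $w$,

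$$\bar s=2\,\mathbb E_w[s(w)\,y_w]. \tag{6}$$

Both constructions use (6) to imitate the derivatives of $p\mapsto p^{\otimes m}$ in direction $\bar s$ with documents drawn from $H$.

We identify measures on $[d]^m$ with tensors. A measure $\mu$ on latent points has document law $\int p^{\otimes m}d\mu(p)$. Let $\Gamma_j^p$ be the symmetric $j$-linear map for which $\Gamma_j^p(y,\dots,y)$ is the coefficient of $t^j$ in $(p+ty)^{\otimes m}$. By (6), for independent uniform $w_1,\dots,w_j$,

$$\Gamma_j^p(\bar s,\dots,\bar s)=2^j\,\mathbb E\big[s(w_1)\cdots s(w_j)\,\Gamma_j^p(y_{w_1},\dots,y_{w_j})\big]. \tag{7}$$

Write $U=u^{\otimes m}$ and $T_j=\Gamma_j^u(\bar s,\dots,\bar s)$. The density of $T_j$ with respect to $U$ is $\sigma_j(s(x_1),\dots,s(x_m))$, where $\sigma_j$ is the $j$th elementary symmetric polynomial. We have

$$\tfrac12\big(v_+^{\otimes m}+v_-^{\otimes m}\big)=U+T_2+T_4+\cdots. \tag{8}$$

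Put $Q=\lceil\ln^3k\rceil$. The next lemma shows that it suffices to cancel $T_2,\dots,T_{2q-2}$.

**Lemma 6.3 (Cancellation implies hardness)** *Let $1\le q\le1+\ln k$ and $32m^2\ln^3k\le k$. Let $\Lambda$ be a Markov kernel on $[d]^m$ and $\mathcal L_0$ a measure on $[d]^m$, both independent of $s$. Suppose that for each $s$ a model on $K_s$ has document law $\mathcal L_s$ satisfying*

$$\mathcal L_s\ge\tfrac14\Lambda U,\qquad\Big\|\mathcal L_s-\mathcal L_0-4\gamma\sum_{i\ge q}\Lambda T_{2i}\Big\|\le k^2e^{-Q}. \tag{9}$$

*Then these models have SQ sample complexity at least $N_q$.*

**Proof:** Let $g_s$ be the density of $\sum_{i\ge q}T_{2i}$ with respect to $U$. It has mean zero. For independent uniform assignments $s,s'$, the overlap $\rho=\langle s,s'\rangle/d$ is an average of $d/2$ independent signs. In $L^2(U)$,

$$\langle g_s,g_{s'}\rangle_U=\sum_{i\ge q}\binom m{2i}\rho^{2i}.$$

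Khintchine's inequality gives $\|\rho\|_{L^r}\le\sqrt{2r/d}$ for $r\ge2$. Put $\beta=16m^2\ln^3k/k\le1/2$. Then

$$\big\|\langle g_s,g_{s'}\rangle_U\big\|_{L^{2Q}}\le\sum_{i\ge q}\Big(\frac{em}{2i}\Big)^{2i}\Big(\frac{8Qi}{d}\Big)^i\le\sum_{i\ge q}\beta^i\le2\beta^q .$$

Fix a query $\phi$. Let $\psi(x)$ be the mean of $\phi$ under $\Lambda(x,\cdot)$, shifted to have mean zero under $U$. Let $V=\mathbb E_U\psi^2$. By Jensen's inequality, $V\le\mathrm{Var}_{\Lambda U}\phi$. By Cauchy–Schwarz,

$$\mathbb E_s\langle\psi,g_s\rangle_U^{2Q}=\big\langle\psi^{\otimes2Q},\mathbb E_sg_s^{\otimes2Q}\big\rangle\le V^Q\big(\mathbb E_{s,s'}\langle g_s,g_{s'}\rangle_U^{2Q}\big)^{1/2}\le(2\beta^qV)^Q.$$

So $|\langle\psi,g_s\rangle_U|\le e\sqrt{2\beta^qV}$ for all but an $e^{-2Q}$ fraction of the assignments $s$.

Let $a=\int\phi\,d\mathcal L_s$. The first part of (9) gives $V\le4\mathrm{Var}_{\mathcal L_s}\phi\le4a(1-a)$. For $s$ as above and $n\le N_q\le k^{3+\ln k}$, we obtain

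$$\Big|a-\int\phi\,d\mathcal L_0\Big|\le k^2e^{-Q}+\frac ek\sqrt{2\beta^qa(1-a)}\le\frac1{2n}+\frac12\sqrt{\frac{a(1-a)}n}.$$

Thus $\int\phi\,d\mathcal L_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

Let the oracle give this answer whenever it is valid, and fix the learner's randomness. The answers $\int\phi\,d\mathcal L_0$ determine a sequence of at most $e^Q$ queries and an output, none of which depends on $s$. For all but an $e^{-Q}$ fraction of $s$, this is the actual run.

If one vector is within $1/4$ of both $u+\bar s$ and $u+\bar s'$, then $1-\rho\le1/2$. By Hoeffding's inequality, a fixed vector therefore approximates $v_+$ for at most an $e^{-d/16}$ fraction of $s$. The success probability, averaged over $s$, is at most $e^{-Q}+ke^{-d/16}<0.99$. ∎

### 6.2. Cancellation with pure documents

**Lemma 6.4** *For $1\le j\le m$ there is a signed measure $\nu_{j,s}$ on $H$ with document law $T_j$. It satisfies $|\nu_{j,s}|\le\bar\nu_j$, where $\bar\nu_j$ is a measure on $H$ that does not depend on $s$ and has mass at most $(9m/j)^{2j}$.*

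**Proof:** Let $\mathcal T$ be the Chebyshev polynomial of degree $m$, shifted to $[0,1]$. Its extremal points $0=t_0<\dots<t_m=1$ satisfy $\mathcal T(t_i)=(-1)^{m-i}$. Let $c_i$ be the coefficient of $t^j$ in the $i$th Lagrange polynomial for these points. For every polynomial $F$ of degree at most $m$, the coefficient of $t^j$ in $F$ is $\sum_ic_iF(t_i)$.

Since the nodes are nonnegative, $(-1)^{m-j}(-1)^{m-i}c_i\ge0$. So $\sum_i|c_i|$ is the absolute value of the coefficient of $t^j$ in $\mathcal T$:

$$\sum_i|c_i|=\frac{4^j}{(2j)!}\prod_{l=0}^{j-1}(m^2-l^2)\le(em/j)^{2j}.$$

Polarization followed by interpolation gives

$$\Gamma_j^u(y_{w_1},\dots,y_{w_j})=\frac{j^j}{j!}\sum_{J\subseteq[j]}(-1)^{j-|J|}\sum_ic_i\Big(u+\frac{t_i}j\sum_{l\in J}y_{w_l}\Big)^{\otimes m}.$$

All the points in parentheses lie in $H$. Substituting into (7) defines $\nu_{j,s}$. Replacing every coefficient by its absolute value defines $\bar\nu_j$ and removes the dependence on $s$. Its mass is at most $2^je^j2^j(em/j)^{2j}\le(9m/j)^{2j}$. ∎

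**Proof (of Theorem 6.1):** Let $y=m/\ln k\ge3$ and $q=\lfloor\ln k/(40\ln y)\rfloor$. Then $1\le q\le m/2$. The function $x\ln(9m/x)$ is increasing on $(0,m]$, and $\ln(360y\ln y)\le8\ln y$. It follows that $(9m/q)^{4q}\le k$. The masses of $\bar\nu_2,\bar\nu_4,\dots,\bar\nu_{2q-2}$ therefore sum to at most $q(9m/2q)^{4q}\le k/16$.

Let the law of the latent point be the sum of four measures:

1. mass $1/(4d)\ge2\gamma$ at each $h_w$;
2. mass $2\gamma$ at each of $v_+$ and $v_-$;
3. $4\gamma\sum_{i=1}^{q-1}(\bar\nu_{2i}-\nu_{2i,s})$;
4. the remaining mass at $u$.

The third measure is nonnegative. Each $\nu_{j,s}$ has total mass zero, so the third measure has mass at most $1/32$, independent of $s$. The mass at $u$ is therefore at least $1/4$.

This model is regular and has pure documents. By (8) and Lemma 6.4, its document law is exactly $\mathcal L_0+4\gamma\sum_{i\ge q}T_{2i}$, where $\mathcal L_0\ge U/4$ does not depend on $s$. Apply Lemma 6.3 with $\Lambda$ the identity. Since $m\le k^{1/40}$,

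$$N_q\ge k^{0.9(q+1)}\ge k^{\ln k/(50\ln y)}. \qquad∎$$

**Remark 6.1** This construction also gives a reduction that applies to all algorithms. The function $1+16\gamma g_s$ is a probability density with respect to $U$, because (8) gives $g_s\ge-\sum_{i<q}\binom m{2i}\ge-\sqrt k$. It defines a planted constraint satisfaction problem of the kind studied by Feldman et al. (2018). Each clause has $m$ literals, drawn with replacement, whose truth values are $(2q-1)$-wise uniform.

To simulate a document, take a clause with probability $1/4$. Otherwise sample from the explicit mixture $\frac43(\mathcal L_0-U/4)$. Rounding the output of any successful learner then gives $k$ assignments, one of which agrees with $s$ on at least a $1-\varepsilon$ fraction of the variables.

### 6.3. Cancellation with nearly pure documents

Lemma 6.4 spends a factor of about $m^2$ in prior mass for each order it cancels. Matching Theorem 5.1 requires about $\sqrt m$. We obtain this by adding many faint topics to the hidden documents and to those that cancel them, so that the signs in (7) average out.

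**Proof (of Theorem 6.2):** Put $B=288mQ^9/\eta^2$. The hypothesis gives $(22B)^{q-1}\le k$, so $q\le1+\ln k$. Below, $j$ ranges over $2,4,\dots,2q-2$. In particular $j\le\min(m,Q)$ and $B^j\le k^2$.

**Step 1: The nearly pure documents.** Let $w_1,w_2,\dots$ be uniform words and $\alpha_1,\alpha_2,\dots$ uniform on $[0,1]$, all independent. For $r\le2m$ define the following points of $H$:

$$p_r=u+\frac\eta m\sum_{l\le r}\alpha_ly_{w_l},\qquad z=u+\frac1m\sum_{l\le m}\alpha_ly_{w_l}.$$

The kernel $\Lambda$ draws $z$ once. It then replaces each word independently, with probability $\eta$, by a fresh word from $z$. Thus

$$\Lambda(u+t\bar s)^{\otimes m}=\mathbb E\big(p_m+t(1-\eta)\bar s\big)^{\otimes m}.$$

In particular, $\Lambda v_\pm^{\otimes m}$ is the document law of the latent point $(1-\eta)v_\pm+\eta z$. Comparing coefficients of $t$ gives

$$\Lambda U=\mathbb E\,p_m^{\otimes m},\qquad\Lambda T_j=(1-\eta)^j\,\mathbb E\,\Gamma_j^{p_m}(\bar s,\dots,\bar s). \tag{10}$$

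**Step 2: Differentiating by integration.** Let $L_i$ be the Legendre polynomials shifted to $[0,1]$. They satisfy $|L_i|\le1$, $\int_0^1 L_i^2=1/(2i+1)$ and $|L_i'(0)|=i(i+1)$. Put $\omega=\sum_{i\le Q}(2i+1)L_i'(0)L_i$. Then $|\omega|\le6Q^4$, and $\int_0^1\omega F=F'(0)$ whenever $\deg F\le Q$. Set $\kappa_l=\omega(\alpha_l)s(w_l)$.

Expand $p_{m+j}^{\otimes m}$ as a polynomial in $\alpha_{m+1},\dots,\alpha_{m+j}$. Since $\|y_w\|\le1$, its part of total degree $i$ has norm at most $\binom mi(\eta j/m)^i\le(e\eta j/i)^i$. The parts of degree above $Q$ therefore have total norm at most $e^{-Q}$.

On the remaining parts, integration against $\omega(\alpha_{m+1})\cdots\omega(\alpha_{m+j})$ extracts the coefficient of $\alpha_{m+1}\cdots\alpha_{m+j}$. This coefficient is $j!(\eta/m)^j\,\Gamma_j^{p_m}(y_{w_{m+1}},\dots,y_{w_{m+j}})$. By (7),

$$\Big\|\mathbb E\big[\kappa_{m+1}\cdots\kappa_{m+j}\,p_{m+j}^{\otimes m}\big]-j!\Big(\frac\eta{2m}\Big)^j\mathbb E\,\Gamma_j^{p_m}(\bar s,\dots,\bar s)\Big\|\le(6Q^4)^je^{-Q}. \tag{11}$$

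**Step 3: Averaging the signs.** By exchangeability, any $j$ of the $m+j$ indices can replace the last $j$ in the product in (11). Average over these choices by defining

$$\varphi_j=\Big(\frac{2(1-\eta)m}\eta\Big)^j\,\frac{\sigma_j(\kappa_1,\dots,\kappa_{m+j})}{j!\binom{m+j}j}.$$

Then (10) and (11) give

$$\big\|\mathbb E[\varphi_j\,p_{m+j}^{\otimes m}]-\Lambda T_j\big\|\le(12mQ^4/\eta)^je^{-Q}\le B^je^{-Q}.$$

Given the $\alpha_l$, the variable $\sigma_j(\kappa)$ is a polynomial of degree $j$ in the independent uniform signs $s(w_l)$. Its $L^2$ norm is at most $(6Q^4)^j(2m)^{j/2}$. By hypercontractivity (O'Donnell, 2014, Theorem 9.21), the $L^Q$ norm of such a polynomial is at most $(Q-1)^{j/2}$ times its $L^2$ norm. Since $j!\binom{m+j}j\ge m^j$, we obtain $\|\varphi_j\|_{L^Q}\le B^{j/2}$.

Let $\theta_j=eB^{j/2}$, and let $\bar\varphi_j$ be $\varphi_j$ clipped to $[-\theta_j,\theta_j]$. Then

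$$\mathbb E|\varphi_j-\bar\varphi_j|\le\mathbb E|\varphi_j|^Q/\theta_j^{Q-1}\le\theta_je^{-Q}.$$

Hence

$$\big\|\mathbb E[\bar\varphi_j\,p_{m+j}^{\otimes m}]-\Lambda T_j\big\|\le2k^2e^{-Q}. \tag{12}$$

**Step 4: The prior.** Let the law of the latent point be the sum of:

1. mass $1/(4d)$ at each $h_w$;
2. $2\gamma$ times the law of $(1-\eta)v_\pm+\eta z$, for each sign;
3. for each $j$, the law of $p_{m+j}$ weighted by $4\gamma(\theta_j-\bar\varphi_j)\ge0$;
4. the remaining mass times the law of $p_m$.

The third part has mass at most $8\gamma\sum_j\theta_j\le16e\gamma B^{q-1}\le1/4$. This mass does not depend on $s$, because the law of $\varphi_j$ does not. The fourth part therefore has a fixed mass of at least $1/4$, and so $\mathcal L_s\ge\Lambda U/4$. The first two parts give (2).

By (8), the second part has document law $4\gamma(\Lambda U+\Lambda T_2+\Lambda T_4+\cdots)$. By (12), the third part cancels $\Lambda T_2,\dots,\Lambda T_{2q-2}$ in this sum, with total error at most $8\gamma qk^2e^{-Q}\le k^2e^{-Q}$. Apart from the terms $\Lambda T_{2i}$ with $i\ge q$, everything that remains is independent of $s$. Thus (9) holds, and Lemma 6.3 completes the proof. ∎

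## 7. Comparing the bounds

**Corollary 7.1** *Fix $\varepsilon$. Consider $(\varepsilon,\frac1{8k})$-regular models with $d\ge k-2$, as $k\to\infty$ through even values.*

*(a) Let $d\le k^{O(1)}$. If $m\ge k^c$ for a fixed $c>0$, the learner runs in polynomial time. If $C_\varepsilon\ln k\le m\le k^{1/40}$, it uses $k^{O(\ln k/\ln(m/\ln k))}$ time and documents, and the SQ sample complexity is $k^{\Omega(\ln k/\ln(m/\ln k))}$.*

*(b) Let $d\le k^{1+o(1)}$ and $(\ln k)^{\omega(1)}\le m\le k^{o(1)}$. The learner uses $k^{(1+o(1))\ln k/\ln m}$ documents and time polynomial in this number. The SQ sample complexity is at least $k^{(1-o(1))\ln k/\ln m}$.*

*(c) Let $d=O(k)$ and fix an integer $q\ge3$. At $m=\lceil C_{\varepsilon,q}k^{1/q}\rceil$, the learner uses polynomial time and $O^*(k^q)$ documents, and the SQ sample complexity is $\Omega^*(k^q)$. For $3\ln k\le m\le k^{1/q}/\ln^{28}k$, the SQ sample complexity is $\Omega^*(k^{q+1-2/q})$.*

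**Proof:** (a) For the first claim, apply Theorem 5.1 with any fixed $q>1/c$. For the second, put $y=m/\ln k$ and $q=\lceil4\ln k/\ln y\rceil$. Then $q\gamma^{-1/q}\le\sqrt y\ln k$. So (5) holds with $n=k^{O(q)}$ once $y$ is large. The lower bound is Theorem 6.1.

(b) Apply Theorem 5.1 with $q=\lceil\ln(8k)/\ln(m/\ln^2k)\rceil$. Apply Theorem 6.2 with $q=1+\lfloor\ln k/\ln(m\ln^{28}k)\rfloor$. Both values are $(1+o(1))\ln k/\ln m$ and tend to infinity. Both sample bounds are $k^{(1+o(1))q}$.

(c) Theorem 5.1 gives $O^*(k(k/m)^q)=O^*(k^q)$. Theorem 6.2 gives $\Omega^*(k^2(k/m^2)^q)=\Omega^*(k^q)$. For the shorter documents, apply Theorem 6.2 with $q+1$ in place of $q$. ∎

## 8. Conclusion

Separated topics with nearly pure documents are statistically learnable from documents of logarithmic length. For vocabularies of polynomial size, any length $k^{\Omega(1)}$ allows polynomial time. At length $k^{o(1)}$, SQ learners need super-polynomial resources in the worst case.

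Our lower bounds concern the SQ model and specially constructed priors, so they do not apply to the Dirichlet prior of LDA. Between consecutive lengths $k^{1/q}$, the upper and lower bounds can differ by a factor $O^*(m)$. Closing this gap, and finding the exact exponent when $d$ is much larger than $k$, remain open.
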